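# Lower bounds for misspecified spline ANOVA regression under weak design conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (Statist. Probab. Lett. 65 (2003) 207) bounded the squared error of least squares on an $N$-dimensional space by $(1+\|g^*\|_\infty^2)N/n$ plus the squared $L_2$ error of an approximant $g^*$. We show that no estimator can avoid the supremum norm in this bound. Consider a functional ANOVA model with at least two maximal terms, fitted by splines of positive degree with equally spaced knots, and let $E(Y^2|X)\le1$. If the best fit is bounded by $B\ge1$ and the design dominates $M$ times Lebesgue measure, the minimax risk for estimating that fit has exact order $\min\{1,\min(B^2,1/M)N/n\}$. For piecewise constants on $J$ intervals per axis we also treat the problem with neither restriction. The sample size required is then of order $J^3$ for an additive model in two variables, and is an explicit power of $J$ whenever there are two maximal terms. With three or more it is at least exponential in $J$, and we find the exact order of its logarithm for every model.

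*Keywords:* Functional ANOVA models; Misspecification; Minimax risk; Lebesgue constant

## 1. Introduction

An additive or low-order interaction model is seldom exactly true, so a fit of such a model is best regarded as an estimate of a projection of the regression function. Stone (1994) and Huang (1998) obtained rates for spline fits when the design density is bounded above and below. Huang (2003) weakened the design conditions and replaced $L_\infty$ approximation by $L_2$ approximation. One supremum norm remains in his theorem: the term $N/n$ is multiplied by $1+\|g^*\|_\infty^2$. Later work has relaxed the growth conditions on $N$ (Belloni et al., 2015; Chen and Christensen, 2015) and has treated unknown designs with two-sided density bounds (Ferrere et al., 2026).

This paper asks whether the remaining factor is needed. We give two answers. First, in every model with at least two maximal terms, it has the minimax order. It can be exchanged for the reciprocal of a lower bound on the design density, and nothing smaller than the minimum of the two will do. Second, for piecewise constant fits the factor is bounded over all designs, and we determine how large it can be. The resulting sample size is polynomial for two maximal terms and at least exponential for three.

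Section 2 states the main theorem. Section 3 draws its consequences and compares them with earlier lower bounds. Section 4 contains the statistical proofs. Section 5 evaluates the interpolation constant that appears in the theorem.

*Notation.* We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants, including the generic $c,C>0$, depend only on the number of variables and the spline degree. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $[K]=\{1,\dots,K\}$.

## 2. The main minimax result

Let $X$ take values in $[0,1]^L$ and let $\mu(x)=E(Y|X=x)$. Put $\|f\|^2=Ef^2(X)$ and $\|f\|_n^2=E_nf^2$, where $E_n$ is the sample average.

Fix a collection $\mathscr S$ of subsets of $[L]$ that is closed under taking subsets. List its maximal members as $s_1,\dots,s_k$, with sizes $d=d_1\ge\dots\ge d_k$. Let $H_r$ be the space of square-integrable functions of $x_r=(x_l)_{l\in r}$, and let $H=\sum_{r\in\mathscr S}H_r$. Let $G_r$ be the tensor product splines in $x_r$ of degree $m$, with simple knots cutting each axis into $J$ equal intervals. Then $G=\sum_{r\in\mathscr S}G_r$ has dimension $N\asymp J^d$. The projections of $\mu$ onto $G$ and $H$ in the norm $\|\cdot\|$ are denoted by $\bar\mu$ and, when it exists, $\mu^*$.

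We use the conditions of Huang (2003), with the response normalized.

*Condition 1:* The data are $n$ independent copies of $(X,Y)$.

*Condition 2:* $E(Y^2|X)\le1$.

*Condition 3:* $P(X\in D)\ge M\,\mathrm{Leb}(D)$ for all Borel sets $D\subset[0,1]^L$.

*Condition 4:* $\sup\{|\|g\|_n^2/\|g\|^2-1|:g\in G,\ \|g\|>0\}=o_P(1)$.

Under Conditions 1, 2 and 4, Huang's Theorem 1 shows that the least squares estimate $\hat\mu$ satisfies, for any $g^*\in G$,

$$\|\hat\mu-\mu^*\|^2=O_P\Big(\{1+\|g^*\|_\infty^2\}\frac Nn+\|g^*-\mu^*\|^2\Big).\tag{1}$$

For $1\le B\le\infty$ and $0\le M\le1$, let $\mathscr P(B,M)$ consist of the distributions that satisfy Conditions 2 and 3 and for which $\bar\mu$ has a version in $G$ with $\|\bar\mu\|_\infty\le B$. Thus $\mathscr P(\infty,0)$ is restricted by Condition 2 alone. Under Condition 1, set

$$R_n(B,M)=\inf_{\hat g}\ \sup_{\mathscr P(B,M)}E\|\hat g-\bar\mu\|^2 .$$

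The infimum is over all estimators, whether or not they take values in $G$.

For $m=0$ we need one more quantity. Let $F_K$ be the space of functions $\sum_jf_j(y_{s_j})$ on $[K]^L$. Call $Z\subset[K]^L$ an *interpolation set* if restriction to $Z$ maps $F_K$ bijectively onto $\mathbb R^Z$. The largest Lebesgue constant of such a set is

$$\Lambda_K=\max_Z\ \max\{\|f\|_\infty:f\in F_K,\ |f|\le1\text{ on }Z\}.$$

**Theorem 1.** *Suppose that $k\ge2$ and $J\ge J_0(L,m)$. Put $A=\min(B,M^{-1/2})$. The following hold for all $n\ge1$.*

(i) *If $m\ge1$, or if $m=0$ and $A\le J$, then*

$$R_n(B,M)\asymp\min\Big\{1,\ A^2\frac Nn\Big\}.$$

(ii) *If $m=0$, then*

$$\min\Big\{1,\ \Lambda_{\lfloor J/2\rfloor}^2\frac Nn\Big\}\lesssim R_n(\infty,0)\lesssim\min\Big\{1,\ \Lambda_J^2\frac Nn\Big\}.$$

*The lower bounds remain true if one also requires that $|Y|\le1$, that $X$ have a positive density, and that $\mu^*=\bar\mu$.*

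In the hard examples we may therefore take $g^*=\mu^*$ in (1). The approximation error then vanishes, and part (i) matches the term that is left.

The difficulty comes from misspecification combined with an unknown design. If the design is known, or if $\mu\in G$, the rate $N/n$ is attainable whatever $B$ and $M$ are (see Mourtada et al., 2021, Section 2 and Theorem 1). In contrast, once $A$ exceeds a constant, the distributions in our lower bound all have the same regression function. Knowing $\mu$ exactly would not help.

## 3. Consequences for spline regression

The hard distributions in Theorem 1 depend on $n$, whereas (1) concerns a fixed distribution. The factor cannot be reduced in that setting either.

**Corollary 1.** *Let $k\ge2$ and $m=0$. Let $\Psi\ge1$ be nondecreasing with $\Psi(t)=o(t^2)$ as $t\to\infty$. There is a sequence $J_n\to\infty$, with spaces $G_n$ of dimension $N_n$, having the following property. For any estimators $\hat g_n$, there are a fixed distribution with $|Y|\le1$ and functions $g_n^*\in G_n$ such that $\mu^*$ exists, Condition 4 holds, and*

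$$\|\hat g_n-\mu^*\|^2\ne O_P\Big(\Psi(\|g_n^*\|_\infty)\frac{N_n}n+\|g_n^*-\mu^*\|^2\Big).$$

The proof is at the end of Section 4. The example meets all the assumptions of (1). It violates Condition 3 for every $M>0$, as the upper bound $N/(nM)$ shows it must.

The closest earlier results concern linear prediction in dimension $N$, with bounded responses, covariates in the unit ball and coefficients in a ball of radius $B$. For large $n$, Shamir (2015) proved a lower bound of order $(B^2+N)/n$ for every estimator with values in the model. Vaškevičius and Zhivotovskiy (2023) proved a bound of order $N^{3/2}/n$ for $B\asymp\sqrt N$, but only for constrained least squares. They also pointed out the gap between Shamir's bound and the known upper bound $B^2N/n$.

Theorem 1 gives the product $B^2N/n$ for all estimators, within a prescribed spline space. Remark 1 below transfers it to the Euclidean setting. We build on two ideas from those papers: Shamir's use of rare design points of uncertain probability, and the observation of Vaškevičius and Zhivotovskiy that large residuals at points of high leverage inflate the risk.

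We next remove all restrictions on the design. For $m\ge1$, part (i) gives $R_n(\infty,0)\asymp1$. For $m=0$ the answer depends on $\mathscr S$. Put $t_j=s_1\cap\dots\cap s_j$ and $\ell_j=\#(t_j)$. When $k\ge3$, define

$$e=d_3-\ell_3+\sum_{j=4}^k\{\min(\ell_{j-1},d_j)-\ell_j\},\qquad
\Phi(J)=\begin{cases}J^e,&d_2=d_3,\\ J^e\log J,&d_2>d_3.\end{cases}\tag{2}$$

Note that $e\ge1$.

**Corollary 2.** *Let $m=0$ and let $J$ be sufficiently large. If $k=2$ and $d'=\#(s_1\cup s_2)$, then*

$$R_n(\infty,0)\asymp\min\{1,\ J^{2d'-d}/n\}.$$

*If $k\ge3$, then*

$$\min\{1,\ \exp(c\Phi(J))/n\}\lesssim R_n(\infty,0)\lesssim\min\{1,\ \exp(C\Phi(J))/n\}.$$

**Proof.** Insert Lemma 4 of Section 5 into Theorem 1(ii). □

The sample sizes needed for a small fixed risk are thus as follows.

| Model | Dimension | Sample size |
|---|---|---|
| Additive, $L=2$ | $\asymp J$ | $\asymp J^3$ |
| Additive, $L\ge3$ | $\asymp J$ | $\exp\Theta(J)$ |
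| All terms in at most $d$ variables, $2\le d<L$ | $\asymp J^d$ | $\exp\Theta(J^d)$ |
| Maximal terms $\{1,2\},\{1,3\},\{4\}$ | $\asymp J^2$ | $\exp\Theta(J\log J)$ |

The last row is the example in Section 3 of Huang (2003), and $d'$ is the parameter in his growth condition on the knots.

For $\hat g\in G$, the loss $\|\hat g-\bar\mu\|^2$ equals the excess prediction risk. Truncated least squares, which leaves $G$, has expected excess risk $O(N/n)$ for every design (Mourtada et al., 2021). So with three variables, $O(J)$ observations suffice to predict nearly as well as the best additive step function. Exponentially many are needed if the predictor must itself be additive.

## 4. Proof of Theorem 1

### 4.1. Upper bounds

These use known methods. The zero estimator has risk $\|\bar\mu\|^2\le1$. Write $\xi=Y-\bar\mu(X)$, so that $E\xi^2\le1$ and $E\xi h(X)=0$ for $h\in G$.

*The bound $B^2N/n$:* We follow Liang et al. (2015). Let $\hat g$ be the least squares estimate over $\{g\in G:\|g\|_\infty\le B\}$, and put $h=\hat g-\bar\mu$. Since $\|h\|_n^2\le2E_n\xi h$,

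$$\tfrac12\|h\|^2\le\{4E_n\xi h-\tfrac12\|h\|^2\}+\{\|h\|^2-2\|h\|_n^2\}.$$

Expansion in an orthonormal basis shows that the supremum of the first term over $G$ has mean at most $8(1+B)^2N/n$.

The second term equals $\frac32(E-E_n)h^2-\frac12(E+E_n)h^2$. By symmetrization with random signs $\sigma_i$, its expected supremum over $\|h\|_\infty\le2B$ is at most $E\sup\{3E_n\sigma h^2-\|h\|_n^2\}$. The contraction inequality remains valid when a term not involving the signs is added inside the supremum (Meir and Zhang, 2003). It gives the bound

$$E\sup_{h\in G}\{12B\,E_n\sigma h-\|h\|_n^2\}\le36B^2N/n.$$

*The bound $N/(nM)$:* We use averaged stochastic gradient descent, as in Bach and Moulines (2013). Let the vector $\chi$ be a Lebesgue-orthonormal basis of $G$. The ANOVA components $g_r\in G_r$ of $g\in G$ under Lebesgue measure are orthogonal, and $\|g_r\|_\infty^2\lesssim J^d\|g_r\|_2^2$. Hence $1\le\zeta:=\sup|\chi|^2\lesssim N$.

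The matrix $\Gamma=E\chi\chi^T$ has eigenvalues at least $M$, so $\bar\mu=\beta^T\chi$ with $|\beta|^2\le1/M$. Starting from $\beta_0=0$, put

$$\beta_i=\beta_{i-1}+V_i/\zeta,\qquad V_i=\{Y_i-\beta_{i-1}^T\chi(X_i)\}\chi(X_i).$$

Let $\Delta_i=\beta_i-\beta$ and $a_i=E\Delta_i^T\Gamma\Delta_i$. The conditional mean of $V_i$ given the past is $-\Gamma\Delta_{i-1}$, and $E|V_i|^2\le\zeta(1+a_{i-1})$. Therefore

$$E|\Delta_i|^2\le E|\Delta_{i-1}|^2+(1-a_{i-1})/\zeta .$$

As $a_i\ge ME|\Delta_i|^2$, induction gives $E|\Delta_i|^2\le1/M$. Summation gives $\sum_{i<n}a_i\le n+\zeta/M$. The average $\bar\Delta=n^{-1}\sum_{i=0}^{n-1}\Delta_i$ satisfies

$$n\Gamma\bar\Delta=\zeta(\Delta_0-\Delta_n)+\sum_{i=1}^n(V_i+\Gamma\Delta_{i-1}),$$

where the sum is a martingale. With $\rho=\zeta/(nM)$, the averaged estimator therefore has risk at most $M^{-1}E|\Gamma\bar\Delta|^2\le4\rho+10\rho^2$. This suffices when $\rho\le1$, and otherwise we use zero.

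*The bound $\Lambda_J^2N/n$:* For $m=0$, identify $G$ with $F_J$. A weighted least squares fit with positive weights is a convex combination of the interpolants of the data on the interpolation sets (Ben-Tal and Teboulle, 1990). Take as data the cell means of $Y$, with zero on null cells, and as weights the cell probabilities plus $\delta$. Letting $\delta\to0$ yields a version of $\bar\mu$ bounded by $\Lambda_J$. Now apply the first bound.

### 4.2. A family of hard distributions

Put $s=s_1$ and write $x=(u,v)$ with $u=x_s$. The *$r$-margin* of a function is its integral over the coordinates outside $r$. Call an integrable function *balanced* if its $r$-margins vanish for all $r\in\mathscr S$. Every $r\in\mathscr S$ other than $s$ omits a coordinate of $s$. Hence a function is balanced if it integrates to zero over $v$, and also over each single coordinate of $u$.

An *amplifier of gain $b\ge1$* is a pair $g\in G$, $w\in L_1$, together with a cube $U$ in the $u$-space, satisfying the following for a constant $\eta\in(0,1)$.

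(A1) $\|g\|_\infty\le b$, the side of $U$ is at least $\eta$, and $g(u,v)=\gamma(v)$ for $u\in U$, where $V_0=\{|\gamma|\ge\eta b\}$ has measure $a\ge\eta$.

(A2) $w-g$ is balanced, $\|w\|_1\le b^2/\eta$, and $w=0$ wherever $|g|>1/2$ or $u\in U$.

**Lemma 1.** *Take an amplifier of gain $b$ and $0\le\varepsilon\le\eta^2/4$. There are $q\asymp N$, functions $g_\theta\in G$ and distributions $P_\theta$, indexed by $\theta\in\{-1,1\}^q$, with these properties.*

(a) *Under $P_\theta$, $|Y|\le1$, the density of $X$ is at least $c/b^2$, and $\mu^*=g_\theta$. Also $g_\theta-g\in G_s$ and $\|g_\theta-g\|_\infty\le b$.*

(b) *If $\theta,\theta'$ differ in one place, the squared Hellinger distance between $P_\theta$ and $P_{\theta'}$ is $\lesssim\varepsilon^2/(b^2N)$.*

(c) *Any function $\hat g$ determines a $\hat\theta$ such that, for every $\theta$, the norm of $P_\theta$ satisfies $\|\hat g-g_\theta\|^2\gtrsim\varepsilon^2\#\{j:\hat\theta_j\ne\theta_j\}/q$.*

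**Proof.** Tensor products of differences of two disjointly supported B-splines give $q\asymp J^d$ functions $\varphi_j\in G_s$ with disjoint supports in $U$. They satisfy $|\varphi_j|\le1$ and $\|\varphi_j\|_2^2\asymp J^{-d}$, and they integrate to zero in each coordinate of $u$. Put

$$\varphi_\theta=\sum_j\theta_j\varphi_j,\qquad g_\theta=g+\varepsilon b\varphi_\theta .$$

Let $p_\theta=1-\varepsilon b\varphi_\theta/(ag_\theta)$ on $U\times V_0$, and $p_\theta=1$ elsewhere. On $U\times V_0$ we have $|g_\theta|\ge\eta b/2$, so $|p_\theta-1|\le2\varepsilon|\varphi_\theta|/\eta^2\le1/2$. Moreover,

$$p_\theta g_\theta=g+\varepsilon b\,\varphi_\theta(u)\{1-1_{V_0}(v)/a\},\tag{3}$$

and the last term is balanced.

Let $Q_\theta$ be the sum of two measures on pairs $(x,y)$. The first has $y=0$ and $x$-density $p_\theta$. The second has $y=\operatorname{sgn}w(x)$ and $x$-density $|w|/|\operatorname{sgn}w-g|$ on $\{w\ne0\}$. This density lies between $2|w|/3$ and $2|w|$. By (A1) and (A2),

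$$\|w\|_1\ge2\int wg=2\int g^2\gtrsim b^2 .$$

So $Q_\theta$ has total mass $T_\theta\asymp b^2$. Put $P_\theta=Q_\theta/T_\theta$.

Where $w\neq0$ we have $g_\theta=g$. Hence, for bounded $h\in H_r$ with $r\in\mathscr S$,

$$E_\theta\{(Y-g_\theta)h\}=T_\theta^{-1}\int(w-p_\theta g_\theta)h=0$$

by (3) and (A2). This extends to all of $H_r$ by approximation, which proves (a).

For neighboring $\theta,\theta'$, the squared Hellinger distance is at most $4T_\theta^{-1}\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\lesssim\varepsilon^2J^{-d}/b^2$, which is (b).

For (c), choose $\hat\theta$ to minimize $\|\hat g-g_{\hat\theta}\|_2$. Then $\|\hat g-g_\theta\|^2\gtrsim b^{-2}\|g_{\hat\theta}-g_\theta\|_2^2$, and the supports of the $\varphi_j$ are disjoint. □

The regression function of $P_\theta$ vanishes for $u\in U$, and elsewhere $Q_\theta$ does not involve $\theta$. So it is the same for all $\theta$.

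### 4.3. Construction of amplifiers

**Lemma 2.** *Amplifiers exist for every $b\ge1$ if $m\ge1$, and for $1\le b\le J/24$ if $m=0$. Here $g$ is a sum of two terms bounded by $b/2$, each lying in $G_r$ for a fixed nonempty $r\in\mathscr S$.*

**Proof.** Let $T$ be the trapezoid that vanishes off $[0,1/4]$ and equals one on $[1/12,1/6]$. Put $S_0=\sum_jT(j/J)B_j$, where $B_j$ is the uniform B-spline starting at $j/J$. Let $S_1,S_2$ be its translates by $\lfloor J/3\rfloor/J$ and by twice that amount. For large $J$ the three supports are disjoint and lie in $[0,1]$.

The splines $f=S_1-S_2$ and $\psi=S_0-S_1$ are bounded by one and have integral zero. On $I=[1/8,1/6]$ we have $f=0$ and $\psi=1$, while $f=1$ on a translate of $I$.

Let $\tau$ be a minimal subset of $s_1\cup s_2$ that is not in $\mathscr S$. It has at least two elements. Choose $i\in\tau\setminus s$ and $i'\in\tau\setminus\{i\}$. With $F=bf/2$, set

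$$g(x)=\{F(x_i)-F(x_{i'})\}\Pi(x),\qquad\Pi(x)=\prod_{l\in\tau\setminus\{i,i'\}}\psi(x_l).$$

Then $g\in G$, by the minimality of $\tau$. For $u\in I^s$, the function $g(u,v)$ does not depend on $u$ and integrates to zero over $v$. Property (A1) holds with $U=I_0^s$, where $I_0$ is the left half of $I$.

To construct $w$, let $D_j=\{j/(2b)\le f<(j+1)/(2b)\}$. The $O(b)$ sets $D_j$ of positive measure have consecutive indices. Indeed, $f$ is continuous if $m\ge1$, and its jumps are at most $12/J\le1/(2b)$ if $m=0$. For these indices put

$$e_j=1_{D_j}/\mathrm{Leb}(D_j),\qquad\alpha_j=\sum_{j'\le j}\int_{D_{j'}}F .$$

The last $\alpha_j$ is zero. Omitting it from the second sum, define

$$W(t,t')=\sum_jF(t)1_{D_j}(t)e_j(t')+\sum_j\alpha_je_j(t)e_{j+1}(t').$$

Then $\int W(t,t')\,dt'=F(t)+\sum_j\alpha_je_j(t)$ and $\int W(t',t)\,dt'=\sum_j\alpha_je_j(t)$. Let

$$w_1(x)=\{W(x_i,x_{i'})-W(x_{i'},x_i)\}\Pi(x).$$

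It follows that $w_1-g$ integrates to zero in each coordinate of $\tau$. No member of $\mathscr S$ contains $\tau$, so $w_1-g$ is balanced. Also $\|w_1\|_1\lesssim b^2$. Where $w_1\ne0$ we have $|f(x_i)-f(x_{i'})|\le1/b$, and hence $|g|\le1/2$.

It remains to clear the set $\{u\in U\}$. Put $w_2=w_11_{\{u\in U\}}$ and

$$w(u,v)=w_1(u,v)-\sum_{z\in\{0,1\}^s}(-1)^{\sum_lz_l}\,w_2(u-|I_0|z,v).$$

The subtracted sum integrates to zero in each coordinate of $u$. It also integrates to zero over $v$, because $\int w_1\,dv=\int g\,dv=0$ on $U$. Thus it is balanced. The shifts stay in $I^s$ and so do not change $g$. This proves (A2). □

**Lemma 3.** *If $m=0$, $2\le K\le J/2$ and $\Lambda_K\ge2$, there is an amplifier of gain $b=\Lambda_K$.*

**Proof.** Choose an interpolation set $Z$, a function $f\in F_K$ and a point $y^*$ such that $|f|\le1/2$ on $Z$ and $f(y^*)=\|f\|_\infty=b/2$. The indicator of $\{y_s=y^*_s\}$ belongs to $F_K$, so some $y^\circ\in Z$ has $y^\circ_s=y_s^*$. Relabel so that $y^*=(1,\dots,1)$ and $y^\circ\in\{1,2\}^L$.

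Let $\pi:[0,1]\to[K]$ be nondecreasing, onto, and constant on knot intervals, taking each of the values 1 and 2 on at least $\lfloor J/4\rfloor$ of them. We apply $\pi$ to vectors coordinatewise. Let $I_0$ be the union of the first $\lfloor J/8\rfloor$ knot intervals, and $U=I_0^s$. Put

$$g=f\circ\pi-1_{\{u\in U\}}\int f(y_s^*,\pi(v'))\,dv'.$$

Then $\|g\|_\infty\le b$, and $\int g\,dv=0$ on $U$. Property (A1) holds because $f(y^*)-f(y^\circ)\ge b/4$.

Let $Z'=\{x:\pi(x)\in Z,\ u\notin U\}$, on which $|g|\le1/2$. Suppose that $h\in G$ and $|h|\le1$ on $Z'$. We claim that $|\int gh|\lesssim b^2$.

First take $x$ with $u\notin U$, say $x_l\notin I_0$ with $l\in s$. In each coordinate $i$, choose a right inverse $\sigma_i$ of $\pi$ whose range contains $x_i$, with the range of $\sigma_l$ avoiding $I_0$. Then $h\circ\sigma\in F_K$ and $\sigma(Z)\subset Z'$. Hence $|h(x)|\le b$.

Now take $u\in U$ and fix $v_0$. As a function of $u$, the difference $h(u,v)-h(u,v_0)$ is a sum of terms that each omit a coordinate. Its alternating sum over the corners of any box therefore vanishes. A box with $u$ as its only corner in $U$ gives $|h(u,v)-h(u,v_0)|\le2^{d+1}b$. Since $\int g\,dv=0$ on $U$, the claim follows.

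By the Hahn–Banach theorem, there is a step function $w$ on the knot grid, vanishing off $Z'$, with $\|w\|_1\lesssim b^2$ and $\int(w-g)h=0$ for all $h\in G$. The $r$-margin of $w-g$ belongs to $G_r$ and is orthogonal to it, so it vanishes. □

### 4.4. Lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose that neighboring distributions have squared Hellinger distance at most $1/(4n)$, and that $\theta$ is uniformly distributed. Then any $\hat\theta$ makes at least $q/4$ errors on average. In particular, it makes at least $q/8$ errors with probability at least $1/8$.

In Lemma 1 take $\varepsilon^2=c\min(1,b^2N/n)$. Every estimator then has risk $\gtrsim\min(1,b^2N/n)$ under some $P_\theta$.

For part (i), apply Lemma 2 with $b=cA$, where $c$ is small enough that $P_\theta\in\mathscr P(B,M)$ and $c\le1/24$. If $A=\infty$, take $b=\sqrt n$. For part (ii), apply Lemma 3 with $K=\lfloor J/2\rfloor$.

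In the remaining cases, $cA<1$ or $\Lambda_K<2$, only the classical bound $\min(1,N/n)$ is needed. It follows from the same argument with $X$ uniform, $Y=\pm1$, $\mu=\varepsilon\varphi_\theta$ and $\varepsilon^2=c\min(1,N/n)$. This completes the proof of Theorem 1. □

**Remark 1.** The feature vector $(g/b,\varphi_1,\dots,\varphi_q)$ has Euclidean norm at most $\sqrt2$. The coefficient vector of $g_\theta$ has norm $b(1+q\varepsilon^2)^{1/2}$, which is $O(b)$ when $n\ge b^2N^2$. In that range, the lower bound $b^2N/n$ therefore holds for the excess risk of every estimator that returns a linear predictor in the setting of Shamir (2015).

**Proof of Corollary 1.** We place hard families in disjoint cubes along the diagonal. Put $h_0=1$. Recursively choose increasing $b_i\ge1$ and integers $K_i\ge\max(J_0,24b_i)$ with

$$h_{i-1}^db_i^2\ge i\,\Psi(2b_i),\qquad h_i=h_{i-1}/(K_i+1).$$

Block $i$ is the cube $[h_i,h_{i-1})^L$. It has $K_i$ intervals of length $h_i$ on each side.

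We shall choose $n_1<n_2<\cdots$ and take $J_n=1/h_i$ for $n_i\le n<n_{i+1}$. Give block $i+1$ the probability $\pi_{i+1}=h_i^{-d}/n_i$, and give block 1 the rest. On block $i$, use the rescaled family of Lemmas 1 and 2 with $K_i$ intervals, gain $b_i$, and

$$\varepsilon_1=0,\qquad\varepsilon_i^2=c\,b_i^2K_i^d/(n_i\pi_i)\quad(i\ge2).$$

Take $n_i$ so large that $\pi_{i+1}b_{i+1}^2\le2^{-i-1}$ and, for $i\ge2$, that $\pi_{i+1}\le\pi_i/2$ and $\varepsilon_i\le\eta^2/4$. Then $\pi_1\ge1/2$. The cells of side $h_i$ in the first $i$ blocks have probability at least some $p_i>0$ that does not depend on $n_i$. Require also that $n_ip_ih_i^L\ge i$.

The only other cell of positive probability is $[0,h_i)^L$, which has probability at least $\pi_{i+1}$. For $n\ge n_i$, the sum of $1/(nP(\text{cell}))$ over these cells is thus at most $1/i+h_i^d$. Chebyshev's inequality gives Condition 4.

On each block, $g_\theta$ is a sum of three components, each depending on a nonempty set of variables. Extend each component by zero in its own variables, and sum over the blocks. The sum lies in $H$ because $\sum\pi_ib_i^2<\infty$, and it equals $\mu^*$ by Lemma 1(a). For $n_i\le n<n_{i+1}$, let $g_n^*$ be the sum over the first $i$ blocks. Then $\|g_n^*\|_\infty\le2b_i$ and $\|g_n^*-\mu^*\|^2\le2\pi_{i+1}$. At $n=n_i$, the bound in the corollary is therefore $\lesssim\Psi(2b_i)h_i^{-d}/n_i$.

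Choose all signs in all blocks independently and uniformly. Assouad's lemma in block $i$ shows that, with probability at least $1/8$,

$$\|\hat g_{n_i}-\mu^*\|^2\gtrsim\pi_i\varepsilon_i^2\gtrsim i\,\Psi(2b_i)h_i^{-d}/n_i .$$

By Fatou's lemma, there is a fixed choice of signs for which the upper limit of these probabilities is at least $1/8$. □

## 5. Growth of the interpolation constant

The constant $\Lambda_K$ is a circuit imbalance measure of the kind surveyed by Ekbatani et al. (2022). Bernstein and O'Neill (2017) classified the unimodular hierarchical models, and De Loera and Onn (2006) showed that three-way tables encode arbitrarily complicated integer relations. Here we need the rate of growth for each fixed model.

**Lemma 4.** *If $k=2$ and $K\ge2$, then $\Lambda_K=2K^{d'-d}-1$. If $k\ge3$, then $\log\Lambda_K\asymp\Phi(K)$ for large $K$, with $\Phi$ as in* (2).

For $k=2$, fix the coordinates in $t_2$. The points of this slice are the edges of a complete bipartite multigraph, with sides of sizes $K^{d_1-\ell_2}\ge K^{d_2-\ell_2}=K^{d'-d}$. An interpolation set consists of a spanning tree in each slice. The interpolated value at an edge is the alternating sum along the tree path joining its ends. The longest possible path has $2K^{d'-d}-1$ edges. From now on $k\ge3$.

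### 5.1. Upper bound

A *$j$-circuit* is an integer table on $[K]^L$ with coprime entries, whose support is minimal among nonzero tables with zero $s_1,\dots,s_j$-margins. Let $\kappa_j$ be the largest sum of absolute entries of a $j$-circuit. Then $\kappa_1=2$, and $\kappa_2\le2K^{d_2}$ by the description above. The relation expressing one evaluation through those on an interpolation set is proportional to a $k$-circuit. Hence $\Lambda_K\le\kappa_k$.

We express circuits through the circuits of a smaller model, much as Santos and Sturmfels (2003) do for Graver bases. Let $z$ be a $j$-circuit and let $i<j$. By minimality, $z$ lies in one slice on which the coordinates in $t_j$ are fixed. In that slice, the margins $s_{i+1},\dots,s_j$ impose at most $kK^{d_{i+1}-\ell_j}$ equations.

Consider the space of tables supported within the support of $z$ that have zero $s_1,\dots,s_i$-margins. Those equations cut it down to the line through $z$. Its dimension is therefore $p+1$, with $p\le kK^{d_{i+1}-\ell_j}$.

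Choose a basis of $i$-circuits for this space. In that basis, the equations have an integer matrix of rank $p$, whose columns have norm at most $k\kappa_i$. Cramer's rule and Hadamard's inequality give a nonzero integer solution with entries at most $(k\kappa_i)^p$ in absolute value. It represents an integer multiple of $z$, so $\sum|z|\le(p+1)\kappa_i(k\kappa_i)^p$. Consequently

$$\log\kappa_j\lesssim\Phi_j:=\min_{i<j}K^{d_{i+1}-\ell_j}\log\kappa_i .$$

Now $\Phi_3\lesssim\min(K^{d_2-\ell_3},K^{d_3-\ell_3}\log K)$. Separating the term $i=j-1$ from the others gives

$$\Phi_j\lesssim K^{\min(\ell_{j-1},d_j)-\ell_j}\,\Phi_{j-1}.$$

Thus $\log\Lambda_K\lesssim\Phi(K)$.

### 5.2. Lower bound

Give each coordinate its own set of *levels* and one further symbol, the *blank*. A *cell of type $i$* assigns levels to the coordinates in $s_i$. A *point* assigns a level or the blank to every coordinate, and it *contains* the cells that are its restrictions.

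A *network* consists of finitely many points and finitely many *active* cells, two of which are called the input and the output. A *solution* is a function $f$ on the active cells such that, for each point of the network, the values on the active cells it contains sum to zero. The network has *gain* $\lambda$ if some solution has $f(\mathrm{in})=1$ and every solution has $f(\mathrm{out})=\lambda f(\mathrm{in})$.

*From networks to interpolation:* We claim that a network with fewer than $K$ levels per coordinate has $|\lambda|\le\Lambda_K$. Adding unused levels if necessary, identify the levels and the blank with $[K]$. For an assignment $a$ of levels to a set $r\in\mathscr S$, let $y^a$ be its extension by blanks. The indicators $1\{y_r=a\}$ span $F_K$.

Let $Z'$ consist of the points of the network, the point $y^{\mathrm{in}}$, and all $y^a$ for which $a$ is not an active cell. A solution with $f(\mathrm{in})=1$, extended by zero, gives a function $g=\sum_af(a)1\{y_r=a\}$. This function equals one at $y^{\mathrm{in}}$ and vanishes on the rest of $Z'$.

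Suppose that $g'=\sum_af'(a)1\{y_r=a\}$ agrees with $g$ on $Z'$. Induction on $\#(r)$ shows that $f'$ vanishes off the active cells. So $f'$ is a solution with $f'(\mathrm{in})=1$, and $g'(y^{\mathrm{out}})=\lambda$. Now take a maximal subset of $Z'$ with linearly independent evaluations, and extend it to an interpolation set. Interpolate $g$ on that subset and zero on the added points. The interpolant is such a $g'$, which proves the claim.

Call a network a *$j$-network* if its active cells have types at most $j$, and if all its active cells and points carry one common level in each coordinate of $t_j$. We construct $j$-networks for $j=3,\dots,k$, with $O(K)$ levels per coordinate.

*The case $j=3$:* Fix the coordinates in $t_3$ and ignore them. We may then assume that $t_3=\emptyset$, with each $d_i$ reduced by $\ell_3$.

Alon and Vũ (1997) proved that there are invertible $p\times p$ zero–one matrices $Q$ whose inverse has an entry $(Q^{-1})_{ab}$ of absolute value $p^{(1/2+o(1))p}$. Let $\mathbf e_b$ be the $b$th unit vector. For unknowns $z_0\in\mathbb R$ and $z_1,\dots,z_q\in\mathbb R^p$, consider the system

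$$Qz_1=z_0\mathbf e_b,\qquad Qz_i=z_{i-1,a}\mathbf e_b\quad(2\le i\le q).\tag{4}$$

It is solvable for every $z_0$, and it forces $z_{q,a}=\{(Q^{-1})_{ab}\}^qz_0$. Its coefficients lie in $\{0,\pm1\}$, with at most $p+1$ nonzero coefficients in each row and column.

Represent each scalar unknown by an active cell of type 3 with entirely new levels, which we call *red*. Represent each scalar equation by a path of $O(p)$ cells, alternately of types 1 and 2. All cells of the path are active except its two ends. Mark one edge for each term of the equation, in an even position for a coefficient $+1$ and in an odd position for $-1$. Leave at least two unmarked edges between marked ones and at each end.

The cells of a path receive levels as follows.

- On $s_1\cap s_2$, they share new levels belonging to that path.
- An endpoint of a marked edge copies the red levels of the corresponding unknown on the coordinates it shares with $s_3$.
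- Every other entry is a new level belonging to that cell alone.

The first two rules do not conflict, since $t_3=\emptyset$. Cells of type 1 on the same path differ on $s_1\setminus s_2$, and those on different paths differ on $s_1\setminus s_3$. The same reasoning applies to type 2.

Each edge gives a point. It is the union of the two endpoints and, if the edge is marked, the cell of its unknown, with blanks elsewhere. The point of an unmarked edge takes red levels from at most one endpoint. It therefore contains no active cell of type 3, because $s_3$ lies in neither $s_1$ nor $s_2$.

The equations along a path can be solved exactly when their alternating sum vanishes, and this is the corresponding equation of (4). We thus have a 3-network of gain $\{(Q^{-1})_{ab}\}^q$, but it has too many levels.

We merge levels at random, following Newman's (2019) method for simplicial complexes with large torsion. Independently, map each red level uniformly into $[K]$ and each other level uniformly into $K+[K]$. Suppose that distinct cells of the same type, including the ends of paths, remain distinct. Then all incidences between points and active cells are preserved, and so is the gain.

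Take as bad events the collisions of two cells of the same type. There are $O(qp)$ cells of type 3, and no two of them share a level. There are $O(qp^2)$ other cells. Each level lies in $O(p)$ cells. Two distinct cells collide with probability at most $1/K$, and at most $K^{-d_i}$ if they have type $i$ and share no level. So the bad events involving a given level have total probability

$$\lesssim qpK^{-d_3}+p^2K^{-1}+qp^3K^{-d_2}.\tag{5}$$

By the Lovász local lemma (Alon and Spencer, 2016), all bad events can be avoided if, for each of them, the events sharing a variable with it have total probability at most $1/4$. Each event involves at most $2L$ levels, so it suffices that (5) be small.

If $d_2=d_3$, take $p$ to be a large constant and $q=\lfloor cK^{d_3}\rfloor$. If $d_2>d_3$, take $p=\lfloor K^{1/3}\rfloor$ and $q=\lfloor cK^{d_3}/p\rfloor$. Restoring $t_3$, we obtain $\log|\lambda|\gtrsim K^{d_3-\ell_3}$ in the first case and $\log|\lambda|\gtrsim K^{d_3-\ell_3}\log K$ in the second.

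*From $j-1$ to $j$:* Given a $(j-1)$-network of gain $\lambda$, we construct a $j$-network of gain $\pm\lambda^q$, where now

$$q=K^{\min(\ell_{j-1},d_j)-\ell_j}.$$

If $t_j=t_{j-1}$, there is nothing to do. Assume otherwise.

An active cell $a$ of type $i$ can be *extended* to any type $i'\ne i$. Add an active cell $a'$ of type $i'$ that agrees with $a$ on $s_i\cap s_{i'}$ and has new levels elsewhere. Add also the point $a\cup a'$, completed by blanks. No old point contains $a'$. Since no maximal term contains another, the new point contains no old active cell except $a$. The only effect is the equation $f(a')=-f(a)$.

Starting from the input, extend successively through the other types below $j$, and finally to type $j$. Do the same from the output. Call the resulting cells of type $j$ $a^-$ and $a^+$. Each coordinate in $s_j\setminus t_j$ is absent from some type below $j$, so it receives a new level in each chain. Hence $a^-$ and $a^+$ differ in every such coordinate. All points, and all active cells of type below $j$, still carry the common levels on $t_{j-1}$.

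Take two new disjoint palettes of $K$ levels for each coordinate in $s_j\setminus t_j$. Choose distinct cells $a_0,\dots,a_q$ of type $j$ that carry the common levels on $t_j$. On the other coordinates, let them use the first palette for even indices and the second for odd indices. Choose also $q$ distinct labels in $[K]^{t_{j-1}\setminus t_j}$. The definition of $q$ permits both choices.

Make $q$ copies of the extended network. In copy $\nu$, put the $\nu$th label on $t_{j-1}\setminus t_j$. Throughout that copy, rename the levels of $a^-$ as those of $a_{\nu-1}$, and the levels of $a^+$ as those of $a_\nu$. This renaming is injective in each coordinate.

Because of the labels, a point in one copy contains no cell of type below $j$ from another. In each coordinate of $s_j\setminus t_j$, copy $\nu$ uses only one level from each palette. Its points can therefore contain only $a_{\nu-1}$ or $a_\nu$ among the active cells of type $j$. So the union of the copies is a $j$-network with input $a_0$, output $a_q$ and gain $\pm\lambda^q$. It has $O(K)$ levels per coordinate.

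After the step $j=k$, we have $\log|\lambda|\gtrsim\Phi(K)$ with at most $CK$ levels per coordinate. Replacing $K$ by a small multiple of itself completes the proof of Lemma 4. □

## References

Alon, N., Spencer, J.H., 2016. The Probabilistic Method, 4th Edition. Wiley, Hoboken.

Alon, N., Vũ, V.H., 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A 79, 133–160.

Bach, F., Moulines, E., 2013. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. Adv. Neural Inform. Process. Syst. 26.

Belloni, A., Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Some new asymptotic theory for least squares series: pointwise and uniform results. J. Econometrics 186, 345–366.

Ben-Tal, A., Teboulle, M., 1990. A geometric property of the least squares solution of linear equations. Linear Algebra Appl. 139, 165–170.

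Bernstein, D.I., O'Neill, C., 2017. Unimodular hierarchical models and their Graver bases. J. Algebr. Stat. 8, 29–43.

Chen, X., Christensen, T.M., 2015. Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J. Econometrics 188, 447–465.

De Loera, J.A., Onn, S., 2006. Markov bases of three-way tables are arbitrarily complicated. J. Symbolic Comput. 41, 173–181.

Ekbatani, F., Natura, B., Végh, L.A., 2022. Circuit imbalance measures and linear programming. In: Surveys in Combinatorics 2022. Cambridge University Press. arXiv:2108.03616.

Ferrere, B., Gamboa, F., Loubes, J.-M., 2026. Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Huang, J.Z., 1998. Projection estimation in multiple regression with application to functional ANOVA models. Ann. Statist. 26, 242–272.

Huang, J.Z., 2003. Asymptotics for polynomial spline regression under weak conditions. Statist. Probab. Lett. 65, 207–216.

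Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: localization through offset Rademacher complexity. In: Proc. 28th Conference on Learning Theory.

Meir, R., Zhang, T., 2003. Generalization error bounds for Bayesian mixture algorithms. J. Mach. Learn. Res. 4, 839–860.

Mourtada, J., Vaškevičius, T., Zhivotovskiy, N., 2021. Distribution-free robust linear regression. Math. Stat. Learn. 4, 253–292.

Newman, A., 2019. Small simplicial complexes with prescribed torsion in homology. Discrete Comput. Geom. 62, 433–460.

Santos, F., Sturmfels, B., 2003. Higher Lawrence configurations. J. Combin. Theory Ser. A 103, 151–164.

Shamir, O., 2015. The sample complexity of learning linear predictors with the squared loss. J. Mach. Learn. Res. 16, 3475–3486.

Stone, C.J., 1994. The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). Ann. Statist. 22, 118–171.

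Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Vaškevičius, T., Zhivotovskiy, N., 2023. Suboptimality of constrained least squares and improvements via non-linear predictors. Bernoulli 29, 473–495.
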